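# RAda with Many Reshuffled Blocks: A Tight $\kappa^{3/4}$ Bound on Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized Block-Coordinate; Momentum; Random Reshuffling; Lower Bound

## Abstract

The RAda algorithm of Zhou et al. refreshes a random fraction $p$ of its momentum vector and then moves every coordinate. We ask how much total computation this design can save. We consider constant hyperparameters, exact gradients, and smooth strongly convex objectives with condition number $\kappa$. Cost is the worst-case asymptotic number of passes over the coordinates per constant-factor reduction of the mean-square error.

With the original independent sampling, every tuning costs at least $(1-p)\kappa/4$. If the $n=1/p$ blocks are instead reshuffled in every pass, the cost falls to $O(\kappa^{3/4}+p\kappa)$. For many blocks this is polynomially below the $\Theta(\kappa)$ cost of the same algorithm with full gradients.

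Our main result is a lower bound of $\Omega(\kappa^{3/4})$ for every distribution of block orders drawn independently in each pass, provided there are at least two blocks and each has at least three coordinates. Uniform reshuffling is therefore optimal among these rules once $n\ge\kappa^{1/4}$. The proof constructs a convex function on which refreshing two blocks at different times creates a torque that drives the iterates outward.

## 1. Introduction

Block-coordinate optimizers make an iteration cheap by computing only part of the gradient. Zhou et al. [1] combined this idea with momentum and a Yogi-type learning rate [2] in an algorithm called RAda. For nonconvex problems they state a bound whose optimization term is of order $1/(pT)$, where $p$ is the selection probability and $T$ is the number of iterations. The factor $1/p$ cancels the saving per iteration, so that bound shows no gain in total work. Their experiments nevertheless report gains with $p=1/5000$, and they leave the theoretical effect of $p$ open.

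On general smooth nonconvex functions, no first-order method improves the exponent of the $1/T$ term [3]. We therefore look for a gain on smooth strongly convex functions, which also describe a nonconvex loss near a nondegenerate minimizer. Close to such a point, full-gradient RAda behaves like Polyak's heavy-ball method [4]. With constant parameters, that method does not accelerate on this class [5, 6].

We show that block sampling can produce acceleration, and we determine how much. Throughout, gradients are exact, hyperparameters are constant, and cost is the worst-case number of passes in Definition 1. Our contributions are as follows.

- **Reshuffling accelerates RAda.** Visiting the $n=1/p$ blocks in a fresh uniform order in each pass gives cost $O(\kappa^{3/4}+p\kappa)$ (Theorem 1). No regularity of the Hessian is needed, and the constants do not depend on the dimension.
- **Independent sampling does not.** The rule of [1] has cost at least $(1-p)\kappa/4$, already on quadratics (Theorem 2).
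- **The exponent $3/4$ cannot be improved by choosing the order distribution.** Every distribution of block orders, sampled independently in each pass, has cost $\Omega(\kappa^{3/4})$ if $n\ge2$ and each block has at least three coordinates (Theorem 3). This matches Theorem 1 when $p\le\kappa^{-1/4}$.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 describes the algorithm. Section 5 proves the theorems and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Related Work

Goujaud et al. [5] ruled out acceleration of the constant-parameter heavy-ball method by constructing cycles. Hernanz [6] showed that its optimal worst-case rate is $1-8/\kappa$ to first order. Pasechnyuk-Vilensky and Takáč [7] use spiral trajectories to treat more general momentum methods. Both [6] and [7] add a coordinate to start a bad trajectory from rest, a device we also need. These results concern deterministic full-gradient iterations, whereas our example must work for an arbitrary distribution of refresh times.

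The closest positive result is due to He and Zhang [8]. They randomize the coefficients of the full-gradient heavy-ball method so that each gradient is evaluated at a uniform time within an interval. On smooth convex functions this gives error $O(T^{-4/3})$, and randomizing the intervals as well gives $O(T^{-3/2})$. Theorem 1 rests on the same averaging mechanism as their first bound. Here the coefficients are constant, the random times come from the block order, and the coupling between blocks must be controlled. Theorem 3 shows that the third-order error behind the exponent cannot be removed by choosing the order distribution. A bound of order $\kappa^{3/4}$ for halving the error also appears in [9], for full gradients with fixed bounds on the Hessian Lipschitz constant and the initial gap.

Stored partial derivatives are used in SEGA [10] and in coherent coordinate descent [11]. Loizou and Richtárik [12] study coordinate descent with momentum on quadratics. Kidambi et al. [13] show that stochastic heavy-ball momentum can fail to accelerate under independent sampling, and Theorem 2 is an analogue for RAda. Random permutations without momentum are analyzed in [14, 15]. Methods with a different structure attain $O(\sqrt\kappa)$ passes [16], so our lower bounds are specific to RAda.

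## 3. Preliminaries

### 3.1. Notations

The coordinates of $\mathbb R^d$ are divided into $n$ blocks. We write $x^{(i)}$ for block $i$ of $x$ and $\nabla_i f$ for block $i$ of the gradient. The norm is Euclidean, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $s_+=\max(s,0)$. The constants $c$, $C$ and those in $O(\cdot)$ are universal. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

### 3.2. Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$, with minimizer $x^*$ and minimum $f^*$. Iteration $t$ evaluates the gradient on a set $S_t$ of blocks. We consider two kinds of sampling rule.

- **Independent sampling.** The sets $S_t$ are i.i.d., and each block belongs to $S_t$ with probability $p$. This includes both the uniform choice and the Bernoulli masks in [1].
- **An order distribution $\Pi$.** Each group of $n$ consecutive iterations visits the blocks one at a time, in an order drawn independently from $\Pi$. Here $p=1/n$. The uniform distribution is called *reshuffling*, and a point mass gives a cyclic rule.

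A *pass* consists of $1/p$ iterations and evaluates $d$ partial derivatives on average.

### 3.3. Assumptions and Definitions

**Assumption 1.** *The objective belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We put $\kappa=L/\mu$.*

**Assumption 2.** *Gradients are exact, and the hyperparameters are constant in time. They may depend on $\mu$, $L$, the blocks and the sampling rule.*

**Definition 1.** *A rate $\rho\in(0,1)$ is attainable for a sampling rule if there are hyperparameters and constants $A,r_0>0$ such that*
$$
\|x_t-x^*\|_{L^2}\le A\rho^{pt}\|x_1-x^*\| \tag{1}
$$
*for all $t$, all $f\in\mathcal F_{\mu,L}$, and all $x_1$ with $\|x_1-x^*\|\le r_0$. The cost $N$ of the rule is the infimum of $1/(1-\rho)$ over attainable rates.*

Thus $O(N\log(1/\delta))$ passes give $\mathbb E\|\nabla f(x_t)\|^2\le\delta$ as $\delta\to0$.

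## 4. Proposed Algorithm

Algorithm 1 is the update of [1] with the sampling rule left free. The only change we propose is to use reshuffling.

> **Algorithm 1** RAda with a general sampling rule
>
> **Input:** $x_1$, $\eta>0$, $\epsilon>0$, $\beta_1,\beta_2\in[0,1]$. Set $m_0=v_0=0$.
>
> For $t=1,2,\dots$:
> 1. Select $S_t$.
> 2. On the selected blocks, set $m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla f(x_t)$ and $v_t=v_{t-1}-(1-\beta_2)\operatorname{sign}(v_{t-1}-m_t^2)\,m_t^2$.
> 3. On the other blocks, keep $m_t=m_{t-1}$ and $v_t=v_{t-1}$.
> 4. Set $x_{t+1}=x_t-\eta m_t/\sqrt{v_t+\epsilon}$.

Vector operations are coordinatewise. Each coordinate of $v_t$ satisfies
$$
0\le v_t\le(1-\beta_2)\sum_{s\le t:\ \text{the coordinate is refreshed at }s}m_s^2. \tag{2}
$$

In all lemmas and proofs we normalize $x^*=0$, $f^*=0$ and $L=1$, replacing $f$ by $f/L$ and $\epsilon$ by $\epsilon/L^2$. Then $\mu=1/\kappa$. We may assume $\beta_1<1$, since otherwise the iterate never moves.

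For an order distribution, define
$$
a=1-\beta_1,\qquad h^2=na\eta/\sqrt\epsilon,\qquad w_t=-(h/a)m_t.
$$
Step 4 becomes $x_{t+1}=x_t+(h/n)\Theta_tw_t$, where $\Theta_t=\operatorname{diag}\big((1+v_t/\epsilon)^{-1/2}\big)$.

Regard a pass as the time interval $[0,1]$ and interpolate the iterates linearly. Block $i$ is refreshed at a time $U_i\in\{0,1/n,\dots,1-1/n\}$. If $\Theta_t=I$, a pass maps $(x,w)$ to $(x^+,w^+)=(x(1),w+\Delta)$, where
$$
\begin{aligned}
q^{(i)}&=\nabla_if(x(U_i)),\qquad \Delta=-aw-hq,\\
x^{(i)}(s)&=x^{(i)}+hsw^{(i)}+h(s-U_i)_+\Delta^{(i)}.
\end{aligned} \tag{3}
$$
This describes a particle with time step $h$ and friction $a$. Running (3) on $\lambda f$ is equivalent to running it on $f$ with step $h\sqrt\lambda$ and velocity $w/\sqrt\lambda$.

## 5. Convergence Analysis

We use five lemmas. The first removes the second moment from the lower bounds.

**Lemma 1.** *If $\rho$ is attainable, then (1) also holds with $v_t\equiv0$, for the same $\eta,\epsilon,\beta_1,A$ and for every $x_1$.*

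See Appendix A for the proof. The next lemma controls the coupling between blocks without any loss in $n$.

**Lemma 2.** *Let $\nabla f$ be $1$-Lipschitz, let $\pi(0),\dots,\pi(n-1)$ be a uniform order, and let $y_0,\dots,y_{n-1}$ be fixed points. Suppose $e_0=0$ and each $e_j$ is determined by $\pi(0),\dots,\pi(j-1)$. Then*
$$
\Big(\mathbb E\sum_{j=0}^{n-1}\big\|\nabla_{\pi(j)}f(y_j+e_j)-\nabla_{\pi(j)}f(y_j)\big\|^2\Big)^{1/2}\le\sum_{l=1}^{n-1}\|e_l-e_{l-1}\|_{L^2}.
$$

See Appendix B.

**Lemma 3.** *Let $M$ be a real $2\times2$ matrix with $M_{21}\ne0$, and suppose $\rho^{-k}M^k(1,0)^\top$ is bounded in $k$ for some $\rho\in(0,1)$. Then*
$$
2(1-\rho)\le\operatorname{tr}(I-M)<4,\qquad (1-\rho)\operatorname{tr}(I-M)\le2\det(I-M).
$$

See Appendix C. The following lemma is the main construction.

**Lemma 4.** *There are constants $c_0,h_0\in(0,1)$, a function $F\in\mathcal F_{1/2,6}$ on two blocks $\mathbb R^2\times\mathbb R^2$ with minimizer $0$, and a state $(z^\circ,w^\circ)$ with the following property. Let $(U_1,U_2)$ be any random pair in $[0,1]^2$ such that*
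$$
K:=\tfrac12\Big(\mathbb E|U_1-U_2|-\big(\mathbb E[U_1-U_2]\big)^2\Big)\ge\tfrac1{12}. \tag{4}
$$
*Iterate (3) on $F$ with independent copies of this pair. If $0<h\le h_0$, $0\le a\le c_0h^3$, and the initial state is within distance $c_0$ of $(z^\circ,w^\circ)$, then the expected squared norm of the state tends to infinity.*

See Appendix D. The last lemma lets us reach such a state from zero momentum.

**Lemma 5.** *There is a constant $c_1\in(0,1)$ with the following property. Iterate (3) on the scalar function $u^2/2$ from $(u,w)=(1,0)$, with $0<a\le c_1^2$, $h^2=c_1a$, and first refresh time $1-1/n$. Then there is $\theta=\theta(a,n)>0$ such that $u\le1-\theta$ from the end of the first pass onward, for all choices of the later refresh times.*

See Appendix E.

### 5.1. Upper Bound for Reshuffling

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the blocks are reshuffled. For a sufficiently small universal $c>0$, set*
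$$
\gamma=\kappa^{-1/2},\quad h=c\min\{\kappa^{-1/4},n\kappa^{-1/2}\},\quad \beta_1=1-2\gamma h,\quad \eta=\frac{h\sqrt\epsilon}{2\gamma nL}.
$$
*For every $x_1$, $\epsilon>0$ and $\beta_2\in[0,1]$, there is an event $\mathcal A$ with*
$$
\mathbb P(\mathcal A^c)\le C\kappa(1-\beta_2)L\,(f(x_1)-f^*)/\epsilon
$$
*such that, for all $t$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal A}(f(x_t)-f^*)\big]\le C(1-\gamma h/2)^{t/n}(f(x_1)-f^*).
$$
*In particular, taking $\beta_2=1$ gives $N=O(\kappa^{3/4}+p\kappa)$.*

**Proof.** We first analyze a modified algorithm in which diagonal entries of $\Theta_t$ below $1-h^2$ are raised to $1-h^2$. Condition on the state $(x,w)$ at the start of a pass. We use the standard energy of the heavy-ball flow [17],
$$
V=f(x)+\tfrac12\|u\|^2,\qquad u=w+\gamma x.
$$
Put $g=\nabla f(x)$ and $S=\sqrt V$. Since $\gamma^2=\mu$, each of $\|g\|$, $\gamma\|x\|$ and $\|w\|$ is $O(S)$. Define
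$$
y(s)=x+hsw,\quad e(s)=x(s)-y(s),\quad G=\int_0^1\nabla f(y(s))\,ds,\quad \omega=h^3+\frac{h^2}n+\gamma h^2.
$$

*The sampled gradient.* Keep the definitions of $q$ and $\Delta$ from (3), and let $\bar q^{(i)}=\nabla_if(y(U_i))$. Each $U_i$ is uniform on its grid, so
$$
\|\bar q-g\|_{L^2}\le h\|w\|,\qquad \|\mathbb E\bar q-G\|\le h\|w\|/n.
$$
Also $\|e'(s)\|\le h\|\Delta\|+h^3\|w\|$. Lemma 2 therefore gives
$$
\|q-\bar q\|_{L^2}\le h\|\Delta\|_{L^2}+h^3\|w\|.
$$
Substituting into $\Delta=-2\gamma hw-hq$ and using $h\le1/2$, we get $\|\Delta\|_{L^2}=O(hS)$. Hence
$$
\|q-g\|_{L^2}=O(hS),\qquad h\|\mathbb Eq-G\|=O(\omega S). \tag{5}
$$

*The function value.* Up to an error $O(h^3S)$ in $L^2$, the vector $e(1)$ has blocks $h(1-U_i)\Delta^{(i)}$. Since $\mathbb E(1-U_i)=\frac12+\frac1{2n}$, (5) yields
$$
\|e(1)\|_{L^2}=O(h^2S),\qquad \mathbb Ee(1)=-\tfrac12h^2g+O(\omega S).
$$
We have $f(y(1))=f(x)+h\langle G,w\rangle$ and $\nabla f(y(1))=g+O(hS)$. Smoothness at $y(1)$ then gives
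$$
\mathbb Ef(x^+)\le f(x)+h\langle G,w\rangle-\tfrac12h^2\|g\|^2+O(\omega V). \tag{6}
$$

*The quadratic term.* From $u^+-u=-\gamma hw-hq+\gamma e(1)$ and (5),
$$
\tfrac12\mathbb E\|u^+\|^2=\tfrac12\|u\|^2-\gamma h\langle u,w\rangle-h\langle u,G\rangle+\tfrac12h^2\|g\|^2+O(\omega V). \tag{7}
$$
The terms $\frac12h^2\|g\|^2$ cancel in the sum of (6) and (7), leaving
$$
\mathbb EV^+\le V-\gamma h\big(\langle u,w\rangle+\langle x,G\rangle\big)+O(\omega V).
$$
Strong convexity gives $\langle y,\nabla f(y)\rangle\ge f(y)+\frac12\gamma^2\|y\|^2$. Applying this at $y=y(s)$ and integrating,
$$
\langle x,G\rangle\ge f(x)+\tfrac12\gamma^2\|x\|^2-O(hV).
$$
Moreover, $\langle u,w\rangle+\frac12\gamma^2\|x\|^2=\frac12\|u\|^2+\frac12\|w\|^2$. Our choice of $h$ ensures $\omega\le3c\gamma h$. For small $c$ we conclude that
$$
\mathbb EV^+\le(1-\gamma h/2)V. \tag{8}
$$
Initially $V\le2f(x_1)$, and within a pass $\mathbb Ef(x(s))=O(V)$. This proves the rate for the modified algorithm.

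*Removing the modification.* By (2), every coordinate of every $v_t$ is at most
$$
\bar v=(1-\beta_2)\sum_{k\ge1}\|m_{kn}\|^2.
$$
Since $m=-2\gamma w$, (8) gives $\mathbb E\bar v=O((1-\beta_2)\gamma f(x_1)/h)$. On the event $\mathcal A=\{\bar v\le\epsilon h^2\}$ no entry of $\Theta_t$ is ever raised, so the two algorithms coincide. Markov's inequality and $\gamma/h^3\le\kappa/c^3$ give the bound on $\mathbb P(\mathcal A^c)$. ∎

### 5.2. Lower Bound for Independent Sampling

**Theorem 2.** *Under Assumptions 1 and 2, independent sampling with $0<p<1$ has cost $N\ge(1-p)\kappa/4$.*

**Proof.** Let $\rho$ be attainable. By Lemma 1 we may take $v_t\equiv0$. Put $\bar\eta=\eta/\sqrt\epsilon$ and $a=1-\beta_1$, and follow one coordinate on $f=\lambda\|x\|^2/2$, starting from $x_1=1$.

First let $\lambda=1$. By (1) and $m_t=(x_t-x_{t+1})/\bar\eta$, the sums
$$
X=\sum_{t\ge1}\mathbb Ex_t^2,\qquad Y=\sum_{t\ge1}\mathbb Ex_tm_{t-1},\qquad Z=\sum_{t\ge1}\mathbb Em_t^2
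$$
converge absolutely, and $\sum_t\mathbb Ex_tm_t=Y+\bar\eta Z$. Summing the recursions for $\mathbb Ex_t^2$, $\mathbb Ex_tm_t$ and $\mathbb Em_t^2$ gives
$$
2\bar\eta Y+\bar\eta^2Z=1,\qquad \bar\eta Z=pa(X-Y),\qquad (1+\beta_1)Z=2\beta_1Y+aX.
$$
Eliminating $X$ and $Y$, we obtain
$$
Z\Big[(1+\beta_1)\Big(1+\frac{\bar\eta}2\Big)-\frac{\bar\eta}p\Big]=\frac{1+\beta_1}{2\bar\eta}>0.
$$
Since $\beta_1\le1$, this forces $\bar\eta<2p/(1-p)$.

Now let $\lambda=\mu$. The mean of $(x_t,m_{t-1})$ evolves by the matrix
$$
M=\begin{pmatrix}1-\bar\eta pa\mu&-\bar\eta(1-pa)\\ pa\mu&1-pa\end{pmatrix}.
$$
Here $\operatorname{tr}(I-M)\ge pa$ and $\det(I-M)=\bar\eta pa\mu$. Lemma 3 gives $1-\rho^p\le2\bar\eta\mu$. As $1-\rho^p\ge p(1-\rho)$, it follows that $1-\rho\le4\mu/(1-p)$. ∎

### 5.3. Lower Bound for Every Order Distribution

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $n\ge2$, and each block has at least three coordinates. Every order distribution $\Pi$ has cost $N\ge c\kappa^{3/4}$, for a universal $c>0$.*

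**Proof.** Suppose a rate with $r:=1-\rho\ge R\kappa^{-3/4}$ is attainable, where $R\ge4$ is a large universal constant. We derive a contradiction. By Lemma 1, we may work with (3).

*Step 1: a fast rate forces small friction.* On $\lambda\|x\|^2/2$, follow a coordinate with refresh time $U$, and put $\nu=h^2\lambda$. Its mean state evolves over a pass by a matrix $M$ with
$$
I-M=\mathbb E\begin{pmatrix}\nu(1-U)&-h+h(1-U)(a+\nu U)\\ h\lambda&a+\nu U\end{pmatrix}.
$$
This matrix has trace $a+\nu$ and determinant $\nu+\nu^2\operatorname{Var}U$.

Lemma 3 with $\lambda=1$ gives $h<2$, so the determinant is at most $2\nu$ for all $\lambda\le1$. With $\lambda=\mu$, the lemma gives $2r\le a+4\mu$ and $ra\le4h^2\mu$. Since $r\ge R\mu\ge4\mu$, we obtain
$$
a\ge r\ge R\mu,\qquad \frac a{h^2}\le\frac4R,\qquad a\le\frac{16}R,\qquad \frac{h^3}a\ge\Big(\frac r{4\mu}\Big)^{3/2}r^{1/2}\ge\frac{R^2}8. \tag{9}
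$$

*Step 2: two blocks satisfy (4).* For any order, the average of $|U_i-U_j|-(U_i-U_j)^2$ over pairs $i\ne j$ is
$$
\frac{n+1}{3n}-\frac{n+1}{6n}>\frac16.
$$
By Jensen's inequality, some pair of blocks satisfies (4) under $\Pi$. Let $z\in\mathbb R^2\times\mathbb R^2$ consist of two coordinates from each of these blocks.

Fix an order $\pi^*$ of positive probability. Let $u$ be a further coordinate in the block that $\pi^*$ visits last, and let $x'$ denote all remaining coordinates.

*Step 3: the objective.* Set
$$
h_1=(a/c_0)^{1/3},\qquad \lambda_1=h_1^2/h^2,\qquad \lambda_2=c_1a/h^2.
$$
By (9), the numbers $a,h_1,\lambda_1,\lambda_2$ are as small as we wish when $R$ is large. Also $\lambda_1\ge a/4\ge R\mu/4$ and $\lambda_2\ge c_1R\mu/4$. Hence, for large $R$,
$$
f_0(x)=\lambda_1F(z)+\tfrac12\lambda_2\big(u^2+\|x'\|^2\big)\in\mathcal F_{2\mu,1/2}.
$$
After rescaling velocities, the $z$ part satisfies the conditions on step and friction in Lemma 4, with step $h_1$. The $u$ part satisfies those in Lemma 5. Let $\theta\le1$ be the number supplied by Lemma 5.

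Start from $x_1=(z^\circ,\Lambda,0)$ and define
$$
f(x)=f_0(x)-\frac{\sqrt{\lambda_1}}h\,\langle w^\circ,z-z^\circ\rangle\,\chi\big(\|x-x_1\|^2/\ell^2\big).
$$
The Hessian of the added term tends uniformly to zero as $\ell\to\infty$, independently of $\Lambda$. Choose $\ell\ge1$ so that its norm is at most $\mu$, and then choose $\Lambda>2\ell/\theta$. Then $f\in\mathcal F_{\mu,1}$, and its minimizer is $0$.

*Step 4: divergence.* Condition on the first order being $\pi^*$. Every gradient in that pass is evaluated with $u=\Lambda$ and $z=z^\circ+O(h_1)$, where the cutoff equals one. The pass therefore ends with $z=z^\circ+O(h_1)$ and rescaled $z$-velocity $w^\circ+O(h_1)$. For large $R$, this state is within $c_0$ of $(z^\circ,w^\circ)$.

By Lemma 5 and induction, all later iterates satisfy $u\le(1-\theta)\Lambda<\Lambda-2\ell$. They never meet the added term again. Lemma 4 now shows that the conditional second moment of the state tends to infinity.

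The conditioning event has positive probability. On the other hand, (1) and $w_t=(n/h)(x_{t+1}-x_t)$ imply that the second moment of the state tends to zero. This is a contradiction, so $N\ge\kappa^{3/4}/R$. ∎

Theorems 1 and 3 together give the following.

**Corollary 1.** *Under the hypotheses of Theorem 3, if $n\ge\kappa^{1/4}$, the infimum of the cost over all order distributions is $\Theta(\kappa^{3/4})$, and reshuffling attains this order.*

The lower bounds are local. For each fixed $t$, the proof of Lemma 1 uses only trajectories in an arbitrarily small neighborhood of the minimizer. Theorems 2 and 3 therefore persist if each objective is altered outside the unit ball around its minimizer, for example to make it nonconvex with bounded gradient as in [1].

## 6. Conclusion and Future Work

With exact gradients and constant hyperparameters, block sampling can reduce the worst-case work of RAda on smooth strongly convex problems by a polynomial factor. Reshuffling at least $\kappa^{1/4}$ blocks saves a factor of order $\kappa^{1/4}$ over full gradients and over independent sampling. For blocks of at least three coordinates, no other order distribution saves more. The gain comes from momentum and the refresh times, since the tuning in Theorem 1 keeps $v_t$ small relative to $\epsilon$.

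We have not shown that the term $p\kappa$ in Theorem 1 is necessary when $2\le n\ll\kappa^{1/4}$. Orders that are correlated across passes or chosen from observed gradients fall outside Theorem 3. Time-varying hyperparameters and noisy gradients also remain open.

## Appendix

### A. Proof of Lemma 1

For $\varsigma>0$, the function $\varsigma^2f(x/\varsigma)$ belongs to the same class as $f$. Run Algorithm 1 on it from $\varsigma x_1$, which is an admissible start for small $\varsigma$. Divide $x_t$ and $m_t$ by $\varsigma$, and divide $v_t$ by $\varsigma^2$. The resulting variables follow Algorithm 1 on $f$ with denominator $\sqrt{\varsigma^2v_t+\epsilon}$, and they satisfy (1).

Fix $t$ and one of the finitely many selection sequences up to time $t$. By (2) and induction, the rescaled $v_s$, $s\le t$, remain bounded as $\varsigma\to0$, and the rescaled $(x_s,m_s)$ converge to the iterates with $v\equiv0$. Passing to the limit in (1) proves the claim. ∎

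### B. Proof of Lemma 2

For $1\le l<n$, let $\xi_l$ be the vector whose block $\pi(j)$ is zero for $j<l$ and equals
$$
\nabla_{\pi(j)}f(y_j+e_l)-\nabla_{\pi(j)}f(y_j+e_{l-1})
$$
for $j\ge l$. By telescoping, the left side of the lemma is $\|\sum_l\xi_l\|_{L^2}$.

Condition on $\pi(0),\dots,\pi(l-1)$. This fixes $e_l$ and $e_{l-1}$, while each $\pi(j)$ with $j\ge l$ is uniform on $n-l$ blocks. Each of the $n-l$ displayed vectors thus has conditional second moment at most $\|e_l-e_{l-1}\|^2/(n-l)$. Hence $\|\xi_l\|_{L^2}\le\|e_l-e_{l-1}\|_{L^2}$, and Minkowski's inequality finishes the proof. ∎

### C. Proof of Lemma 3

The vectors $(1,0)^\top$ and $M(1,0)^\top$ span the plane, so both eigenvalues of $M$ have modulus at most $\rho$. The eigenvalues $\xi_1,\xi_2$ of $I-M$ therefore have real parts in $[1-\rho,2)$, which gives the bounds on the trace.

If they are real, the smaller is at least $1-\rho$ and the larger is at least half the trace. Otherwise $\xi_1\xi_2\ge(\operatorname{Re}\xi_1)^2$, and $\operatorname{Re}\xi_1$ is half the trace. The determinant bound follows in both cases. ∎

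### D. Proof of Lemma 4

We compare a pass with the frictionless flow, in the manner of backward error analysis [18]. The leading difference contains a force that is not a gradient. We choose $F$ so that this force increases angular momentum, and then build an instability function of Chetaev's type [19].

**Step 1: the function.** Identify each block with $\mathbb C$, with inner product $\operatorname{Re}(\zeta\overline{\zeta'})$. Use the orthonormal coordinates
$$
b=\frac{z^{(1)}+z^{(2)}}{\sqrt2},\qquad y=\frac{z^{(1)}-z^{(2)}}{\sqrt2}.
$$
For $b\ne0$, let $S_b\zeta=-\mathrm i(b/|b|)^2\bar\zeta$. This real-linear map is symmetric, has norm one, and satisfies $S_bb=-\mathrm ib$. Define
$$
F(z)=\tfrac12|b|^2+\tfrac52|y|^2+\tfrac\sigma2\,\chi\big(|y|^2/|b|^2\big)\langle y,S_by\rangle,
$$
where the last term is zero at $b=0$. That term is homogeneous of degree two and smooth away from the origin, so its Hessian is $O(\sigma)$. We fix $\sigma\in(0,1]$ small enough that $F\in\mathcal F_{1/2,6}$ and that the eigenvalue condition in Step 4 holds.

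The function $F$ is invariant under rotations $z\mapsto e^{\mathrm i\phi}z$ and under $y\mapsto-y$. Let $\varphi_t$ be the flow of $\dot z=w$, $\dot w=-\nabla F(z)$. A dot always denotes a derivative along this flow. The flow conserves
$$
J=\langle\mathrm iz,w\rangle\qquad\text{and}\qquad W=F(z)+\tfrac12\|w\|^2-J.
$$
Moreover,
$$
W\ge\tfrac12\|w-\mathrm iz\|^2+\tfrac32|y|^2. \tag{10}
$$

For a small $\vartheta>0$ to be chosen, let $\mathcal K=\{J>0,\ W\le2\vartheta^2J\}$. All maps below are positively homogeneous, so we estimate at points of $\mathcal K$ with $J=1$. There, by (10) and $J=\|z\|^2+\langle\mathrm iz,w-\mathrm iz\rangle$,
$$
y=O(\vartheta),\qquad w-\mathrm iz=O(\vartheta),\qquad |b|=1+O(\vartheta).
$$
In particular, the cutoff equals one nearby. Implied constants do not depend on $\vartheta$, $h$, $a$ or the law of $(U_1,U_2)$.

**Step 2: expansion of one pass.** Put $d_j=\mathbb EU_j-\frac12$ and $\alpha_j=\frac1{12}-\operatorname{Var}U_j$. We first change variables to account for the different mean refresh times.

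Given $Z=(z,w)$, write $\varphi_tZ=(z(t),w(t))$ and define $\Gamma(Z)=(\tilde z,\tilde w)$ by
$$
\tilde w^{(j)}=w^{(j)}(hd_j),\qquad \tilde z^{(j)}=z^{(j)}(hd_j)-hd_j\tilde w^{(j)}.
$$
The map $\Gamma-\mathrm{id}$ is globally $O(h)$-Lipschitz, so $\Gamma$ is a bi-Lipschitz bijection fixing the origin. Near the points under consideration, $\Gamma^{-1}$ has derivative $I+O(h)$ and bounded second derivatives. Let $(\tilde z^+,\tilde w^+)$ be the result of a pass from $\Gamma(Z)$, and put $Z^+=\Gamma^{-1}(\tilde z^+,\tilde w^+)$.

Write $g=\nabla F(z)$, $H=\nabla^2F(z)$, $T=\nabla^3F(z)[w,w]$, and
$$
G(s)=\nabla F(z(hs))=g+hsHw+\tfrac12h^2s^2(T-Hg)+O(h^3).
$$
Taylor's formula about $s=d_l$ gives
$$
z^{(l)}(hs)=\tilde z^{(l)}+hs\tilde w^{(l)}-h^2\int_{d_l}^s(s-s')G^{(l)}(s')\,ds'.
$$
Comparing this with the path in (3), and using $a\le h^3$, we find
$$
q^{(j)}=G^{(j)}(U_j)-h^2\sum_l\Big[(U_j-U_l)_+-\tfrac12(U_j-d_l)^2\Big]H_{jl}g^{(l)}+O(h^3).
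$$
Since $s_+=(|s|+s)/2$, the expectation of the bracket is
$$
K\mathbf 1_{j\ne l}-\tfrac12\operatorname{Var}U_j-\tfrac18.
$$

Block $j$ of $\Gamma(\varphi_hZ)$ is exactly
$$
\Big(\tilde z^{(j)}+h\tilde w^{(j)}-h^2\!\int_{d_j}^{1+d_j}\!(1-s)G^{(j)}(s)\,ds,\quad \tilde w^{(j)}-h\!\int_{d_j}^{1+d_j}\!G^{(j)}(s)\,ds\Big).
$$
Up to $O(a)$, block $j$ of $(\tilde z^+,\tilde w^+)$ is the same expression with the two integrals replaced by $(1-U_j)q^{(j)}$ and $q^{(j)}$. The two states therefore differ by $O(h^2)$ for every outcome.

The variable $U_j$ has the same mean as the uniform law on $[d_j,1+d_j]$, and its variance is smaller by $\alpha_j$. Substituting the expansions of $G$ and $q$, the mean difference of the two states is $h^3\mathcal R+O(h^4+a)$, where
$$
\mathcal R=\Big(-\mathsf AHw,\ \ \tfrac12\mathsf AT-\tfrac16Hg+K(H-D)g\Big).
$$
Here $\mathsf A$ multiplies block $j$ by $\alpha_j$, and $D$ is the block-diagonal part of $H$. Taylor expansion of $\psi\circ\Gamma^{-1}$ now gives, for each smooth function $\psi$ used below,
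$$
\mathbb E\psi(Z^+)=\psi(\varphi_hZ)+h^3\,d\psi(Z)\cdot\mathcal R+O(h^4+a). \tag{11}
$$

**Step 3: the torque.** Let $\Sigma$ change the sign of the second block, which exchanges $b$ and $y$. Then $H-D=\frac12(H-\Sigma H\Sigma)$, and $\mathsf A=\alpha I+\alpha'\Sigma$ with $|\alpha|,|\alpha'|\le1$. Define
$$
P=-\tfrac\alpha2\langle w,Hw\rangle+\Big(\tfrac1{12}-\tfrac K4\Big)\|g\|^2+\tfrac{5K}4\|z\|^2.
$$
Differentiation gives
$$
\mathcal R=(\nabla_wP,-\nabla_zP)+(0,Q)+\alpha'\mathcal R_o, \tag{12}
$$
where
$$
Q=-\tfrac K2(\Sigma H\Sigma g-5z),\qquad \mathcal R_o=\big(-\Sigma Hw,\ \tfrac12\Sigma T\big).
$$
The first field in (12) contributes zero to $dJ\cdot\mathcal R$, because $P$ is rotation invariant. It contributes $-\dot P$ to $dW\cdot\mathcal R$.

In the coordinates $(b,y)$,
$$
\Sigma H\Sigma g=(H_{yy}g_b+H_{yb}g_y,\ \ H_{bb}g_y+H_{by}g_b).
$$
From the definition of $F$,
$$
g_b=b+O(|y|^2),\qquad H_{yy}=5I+\sigma S_b,\qquad g_y=H_{yy}y,
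$$
while $H_{bb}=I+O(|y|^2)$ and $H_{yb}=O(|y|)$. Differentiating $S_b$ with respect to $\arg b$, whose gradient is $\mathrm ib/|b|^2$, gives
$$
H_{by}b=2\sigma\,\mathrm ib\,\frac{\langle b,y\rangle}{|b|^2}=\sigma(\mathrm iy-S_by).
$$
Thus $\Sigma H\Sigma g=(5b-\sigma\mathrm ib,\ 5y+\sigma\mathrm iy)+O(\vartheta^2)$, and
$$
Q=\tau(\mathrm ib,-\mathrm iy)+O(\vartheta^2),\qquad \tau=K\sigma/2\ge\sigma/24.
$$
The contributions of $(0,Q)$ to $dJ\cdot\mathcal R$ and $dW\cdot\mathcal R$ are, respectively,
$$
\langle\mathrm iz,Q\rangle=\tau+O(\vartheta) \tag{13}
$$
and
$$
\langle w-\mathrm iz,Q\rangle=\tau\langle w_b-\mathrm ib,\mathrm ib\rangle-\tau\langle w_y-\mathrm iy,\mathrm iy\rangle+O(\vartheta^3).
$$
Since $S_b$ depends only on $\arg b$, we have $\langle b,g_b\rangle=|b|^2$. Consequently
$$
\tfrac d{dt}\langle b,w_b\rangle=|w_b|^2-|b|^2\ge2\langle w_b-\mathrm ib,\mathrm ib\rangle.
$$
Also, (10) implies $|w_y-\mathrm iy|\,|y|\le W/\sqrt3$. Hence
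$$
\langle w-\mathrm iz,Q\rangle\le\tfrac\tau2\,\tfrac d{dt}\langle b,w_b\rangle+\tfrac\tau{\sqrt3}W+O(\vartheta^3). \tag{14}
$$

**Step 4: the remaining field.** Call a function *odd* if it changes sign under $(y,w_y)\mapsto(-y,-w_y)$. This map exchanges the two blocks, preserves $F$, $J$ and $W$, and anticommutes with $\Sigma$. Hence $dJ\cdot\mathcal R_o$ and $dW\cdot\mathcal R_o$ are odd. In particular, $dJ\cdot\mathcal R_o=O(\vartheta)$.

We claim that there is a function $P_o$, smooth near $\mathcal K$ and homogeneous of degree two, such that
$$
dW\cdot\mathcal R_o=\dot P_o+O(\vartheta^3). \tag{15}
$$
Modulo rotation and scaling, use the coordinates
$$
\xi=(\xi_1,\xi_2,\xi_3)=(y/b,\ w_y/b,\ w_b/b-\mathrm i)=O(\vartheta).
$$
Then $dW\cdot\mathcal R_o=J\psi_o(\xi)$ for a smooth odd function $\psi_o$. Up to $O(|\xi|^2)$, the flow is
$$
\dot\xi_1=\xi_2-\mathrm i\xi_1,\qquad \dot\xi_2=-5\xi_1+\sigma\mathrm i\bar\xi_1-\mathrm i\xi_2,\qquad \dot\xi_3=-2\mathrm i\xi_3.
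$$
At $\sigma=0$, the real-linear system for $(\xi_1,\xi_2)$ has eigenvalues $\pm\mathrm i(\sqrt5\pm1)$. For small $\sigma$, none of its eigenvalues $\lambda$ belongs to $\{0,\pm2\mathrm i\}$. This is the condition imposed in Step 1.

Consider odd real polynomials modulo terms of degree three or more. This space is spanned by the linear forms in $(\xi_1,\xi_2)$ and their products with linear forms in $\xi_3$. Differentiation along the flow preserves the space and is block triangular with respect to degree. Its eigenvalues are $\lambda$ and $\lambda\pm2\mathrm i$, so it is invertible. There is therefore a polynomial $\psi_1$ with $\dot\psi_1=\psi_o+O(|\xi|^3)$. Since $J$ is conserved, $P_o=J\psi_1(\xi)$ satisfies (15).

**Step 5: growth.** Put $\Psi=-P+\frac\tau2\langle b,w_b\rangle+\alpha'P_o$. Equations (12)–(15) give
$$
dJ\cdot\mathcal R=\tau+O(\vartheta),\qquad dW\cdot\mathcal R\le\dot\Psi+\tfrac\tau{\sqrt3}W+O(\vartheta^3).
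$$
Define $\Phi=\vartheta^2J-W+h^2\Psi$ on $\mathcal K$, and $\Phi=0$ elsewhere.

Suppose $\Phi(Z)>0$, and normalize $J=1$. If $h$ is small in terms of $\vartheta$, then $W\le\frac32\vartheta^2$ and $\Phi(Z)\le1$. Moreover $Z^+\in\mathcal K$ for every outcome, because $Z^+-Z=O(h)$. By (11) and the conservation of $J$ and $W$,
$$
\begin{aligned}
\mathbb E\Phi(Z^+)-\Phi(Z)&=h^3\big(\vartheta^2\,dJ\cdot\mathcal R-dW\cdot\mathcal R+\dot\Psi\big)+O(h^4+a)\\
&\ge h^3\vartheta^2\Big[\tau\Big(1-\tfrac{\sqrt3}2\Big)-O(\vartheta)\Big]-O(h^4+a).
\end{aligned}
$$
Choose $\vartheta$ small, and then $h_0$ and $c_0$ small. The last line is then at least $ch^3\ge ch^3\Phi(Z)$. By homogeneity and Jensen's inequality,
$$
\mathbb E\big[\Phi(Z^+)_+\big]\ge(1+ch^3)\,\Phi(Z)_+.
$$
This is trivially true when $\Phi(Z)\le0$, so it holds at every state and can be iterated.

Finally, let $z^\circ$ have $(b,y)=(1,0)$, and let $w^\circ=\mathrm iz^\circ$. At this state $J=1$ and $W=0$. After decreasing $c_0$ and $h_0$ if necessary, $\Phi\circ\Gamma^{-1}>0$ within distance $c_0$ of it. Since $\Phi(Z)_+\le C\|\Gamma(Z)\|^2$, the second moment of the state grows exponentially. ∎

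### E. Proof of Lemma 5

We have $a/h\le\sqrt{c_1}$, so $V=u^2+w^2+(a/h)uw$ is comparable to $u^2+w^2$. For every refresh time, (3) gives
$$
u^+=u+hw+O(h^2\sqrt V),\qquad w^+=w-hu-aw+O(h^2\sqrt V).
$$
Thus $V^+=(1-a+O(h^2))V\le(1-a/2)V$ when $c_1$ is small. Initially $V=1$.

Completing the square gives $|u|\le(1+a^2/h^2)\sqrt V$ at the start of a pass. During the pass, $u$ moves by at most $2h\sqrt V$.

Throughout the first $k_0=\lceil1/(4h)\rceil$ passes, $u\ge1-2hk_0>0$. Hence $w\le0$ and $u$ is nonincreasing during those passes. At the end of the first pass, $u=1-h^2/n$.

At all times after the first $k_0$ passes,
$$
|u|\le\Big(1+\frac{a^2}{h^2}+2h\Big)e^{-ak_0/4}\le\exp\Big[\frac ah\Big(\sqrt{c_1}+2c_1-\frac1{16}\Big)\Big].
$$
For small $c_1$ this is less than one. Neither bound depends on the later refresh times, which proves the lemma. ∎
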